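# Optimal Global Error Bounds for γ-paraconvex Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study inclusions $b\in F(x)$ in normed spaces for which $F^{-1}$ is γ-paraconvex with constant $r$ and $F$ satisfies the covering condition of Huang and Li with radii $\eta$ and $\delta$. A global error bound is proved, and examples show that it is attained at every value of the residual when $\delta\ge r\eta^\gamma$. It agrees with the bound of Huang and Li only for $\gamma=2$. It is elementary for $\gamma\le1$ and for $\gamma\ge2$. For $1<\gamma<2$ it is given by a functional differential equation and fails to be analytic at infinitely many points. Perturbations of $b$ are also treated.

**Keywords** Error bound · γ-paraconvex multifunction · Best constant · Extremal function

**Mathematics Subject Classifications (2020)** 49J53 · 90C31 · 26A51

## 1 Introduction

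Hoffman's theorem [5] bounds the distance to the solution set of a linear system by a multiple of the residual. For a multifunction $F:X\to2^Y$ between real normed spaces and $b\in F(X)$, the corresponding problem is to bound $\mathrm d(x,K)$, where $K:=F^{-1}(b)$, in terms of the residual $t=\mathrm d(b,F(x))$. For convex $F$, local bounds come from the Robinson-Ursescu theorem [13, 16]. Global bounds were obtained by Li and Singer [11] for bounded $K$, and by Zălinescu [17], Zheng [18] and Ng and Zheng [12] for unbounded $K$.

Paraconvexity, which originates with Rolewicz [14], allows a controlled failure of convexity. For $\gamma,r>0$, we call $G:Y\to2^X$ *$(\gamma,r)$-paraconvex* if for all $y_1,y_2\in Y$ and $\lambda\in(0,1)$,

$$\lambda G(y_1)+(1-\lambda)G(y_2)\subseteq G(\lambda y_1+(1-\lambda)y_2)+r\min\{\lambda,1-\lambda\}\|y_1-y_2\|^\gamma B_X. \tag{1.1}$$

Jourani [9] and Huang [6] proved inversion theorems for paraconvex multifunctions, and coderivative conditions for error bounds were given in [7]. Huang and Li [8, Theorem 3.2] proved the following global estimate. Let $X$ be complete, let $F$ have closed values, and let $F^{-1}$ be $(\gamma,r)$-paraconvex. Suppose that $K=A+K^\infty$ is closed, where $K^\infty$ is the recession cone of $K$, and that

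$$B(b,\eta)\cap\mathrm{aff}(F(X))\subseteq F(a+\delta B_X),\quad\forall\,a\in A\cap\partial K. \tag{1.2}$$

Then

$$\mathrm d(x,K)\le\frac\delta\eta\,t+r\left(\eta^{\gamma-1}t+t^\gamma\right). \tag{1.3}$$

The first term is the bound for convex multifunctions, and the second is the price of nonconvexity.

In this paper, we find the least function $\Psi(\eta,t)$ that can replace $\eta^{\gamma-1}t+t^\gamma$ in Eq. 1.3. The resulting bound holds for all $\delta>0$. If $\delta\ge r\eta^\gamma$, then for every $t>0$ it is attained by a suitable $F$, in any nonzero spaces $X$ and $Y$. Put $m=\max\{\eta,t\}$ and

$$\Psi^0(\eta,t):=\frac{m(\eta+t)}\eta\int_m^{\eta+t}w^{\gamma-2}\,dw. \tag{1.4}$$

There are four cases.

- If $0<\gamma\le1$, then $\Psi=\Psi^0$.
- If $1<\gamma<2$, then $\Psi=\Psi^0$ for $t\le\eta/3$ and for $t\ge3\eta$, but $\Psi<\Psi^0$ near $t=\eta$. The function $\Psi$ is determined by Eq. 2.3 below, and it has infinitely many points of non-analyticity accumulating at $t=\eta$.
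- If $\gamma=2$, then $\Psi=\eta t+t^2$, so Eq. 1.3 cannot be improved.
- If $\gamma>2$, then $\Psi=0$. This reflects Rolewicz's observation that paraconvexity then reduces to convexity.

We also lower the constant $\tau+2r$ of [8, Theorem 3.3] to $\tau+r\log4$, which is best possible for $\tau\ge r/2$. Finally, we improve the perturbation bound [8, Theorem 4.1]. For $\gamma\le2$ and $\delta\ge r\eta^\gamma$, the new bound is sharp to first order in the residual.

Our method is to compute the largest paraconvex function on $[0,1]$ vanishing at the endpoints. Extremal functions and optimal error terms have been studied for other notions of approximate convexity by Dilworth, Howard and Roberts [1], Tabor, Tabor and Mureńko [15], and Goswami and Páles [4]. The closest work is that of Lev [10], who found the extremal function for the error term $|y_1-y_2|$ and deduced a self-improvement of the defining inequality. We follow that strategy. To our knowledge, the extremal function for the error term in Eq. 1.1 has not been determined before for $\gamma<2$.

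Throughout, $B_X$ is the closed unit ball of $X$, $B(b,\eta)$ is a closed ball in $Y$, and $\mathrm{aff}$ denotes the affine hull. We write $\mathrm{Dom}(F)=\{x:F(x)\ne\emptyset\}$, $\mathrm e(C,D)=\sup_{z\in C}\mathrm d(z,D)$ and $K^\infty=\{c:K+sc\subseteq K\text{ for all }s>0\}$. Completeness and closedness are assumed only where stated.

## 2 The Extremal γ-paraconvex Function

A real function $f$ on an interval is $(\gamma,r)$-paraconvex if

$$f(\lambda s+(1-\lambda)z)\le\lambda f(s)+(1-\lambda)f(z)+r\min\{\lambda,1-\lambda\}|s-z|^\gamma$$

for all $s,z$ in the interval and $\lambda\in(0,1)$. Define

$$T(\lambda):=\sup\{f(\lambda): f\text{ is }(\gamma,1)\text{-paraconvex on }[0,1],\ f(0)=f(1)=0\}.$$

Then $0\le T(\lambda)\le\min\{\lambda,1-\lambda\}$. The class is stable under suprema and reflection, so $T$ belongs to it and $T(\lambda)=T(1-\lambda)$. For $\gamma\le2$ the class contains $\lambda(1-\lambda)$, and hence

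$$\lambda(1-\lambda)\le T(\lambda)\le\min\{\lambda,1-\lambda\}\qquad(0<\gamma\le2). \tag{2.1}$$

The following lemma allows us to recognize $T$.

**Lemma 2.1** *Let $u\in C^1[0,\frac12]$ be convex with $u'(0)\ge0$ and $u(\frac12)=0$. Extend $u$ evenly to $I=[-\frac12,\frac12]$, and put*

$$R(s,z):=u(z)-u(s)-u'(s)(z-s)-|z-s|^\gamma,\quad s\in[0,\tfrac12],\ z\in I. \tag{2.2}$$

(a) *If $R\le0$, then $T(\frac12+s)\ge-u(s)$ on $I$.*

(b) *If for each $s\in(0,\frac12]$ there exists $v\in[s,\frac12]$ with $R(s,-v)=0$, then $T(\frac12+s)\le-u(s)$ on $I$.*

*Proof* (a) The extension is convex. For $s\ge0$, $z\in I$ and $\lambda\in(0,1)$,

$$u((1-\lambda)s+\lambda z)\ge u(s)+\lambda u'(s)(z-s)\ge(1-\lambda)u(s)+\lambda u(z)-\lambda|z-s|^\gamma.$$

By evenness, the inequality between the outer terms also holds for $s<0$. Interchanging $s$ and $z$ gives it with error $(1-\lambda)|z-s|^\gamma$. Thus $-u$ is $(\gamma,1)$-paraconvex.

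(b) Let $g(s)=-T(\frac12+s)$, which is even. Fix $n$, and put $s_k=k/(2n)$ and $m_k=\sup_{[s_k,1/2]}(u-g)$ for $0\le k\le n$. Then $m_n=0$.

Let $k\ge1$, $s=s_k$ and $s'\in[s_{k-1},s_k)$. Choose $v$ for $s$ as in the hypothesis, and put $\lambda=(s-s')/(s+v)\in(0,\frac12]$. Since $s'=(1-\lambda)s+\lambda(-v)$,

$$\begin{aligned}g(s')&\ge(1-\lambda)g(s)+\lambda g(v)-\lambda(s+v)^\gamma\\&\ge-m_k+u(s)-\lambda\big(u(s)-u(v)+(s+v)^\gamma\big)\\&=-m_k+u(s)-(s-s')u'(s).\end{aligned}$$

By convexity, $u(s')\le u(s)-(s-s')u'(s_{k-1})$. Therefore

$$m_{k-1}\le m_k+\frac{u'(s_k)-u'(s_{k-1})}{2n}.$$

Summing gives $\sup(u-g)\le(u'(\frac12)-u'(0))/(2n)$. Let $n\to\infty$. □

For $1<\gamma<2$, the appropriate function $u$ solves

$$u'(s)=\min_{s\le v\le1/2}\frac{u(s)-u(v)+(s+v)^\gamma}{s+v},\qquad u(\tfrac12)=0. \tag{2.3}$$

The right-hand side involves only the values of $u$ on $[s,\frac12]$, so the equation can be integrated from $\frac12$ towards $0$.

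**Lemma 2.2** *Let $1<\gamma<2$. Equation 2.3 has a unique $C^1$ solution on each interval $[\varepsilon,\frac12]$ with $0<\varepsilon<\frac12$, and hence on $(0,\frac12]$. Put $p=u'$, and let $\sigma(s)$ be any minimizer in Eq. 2.3. Then:*

(a) *$p$ is locally Lipschitz on $(0,\frac12]$ and $0<p(s)\le(2s)^{\gamma-1}$. Thus $u$ extends to $C^1[0,\frac12]$, with $p(0)=0$ and $u(v)-u(0)\le v^\gamma$.*

(b) *For $0<s<\frac12$, every minimizer exceeds $s$, and*

$$p(s)+p(\sigma(s))\ge\gamma(s+\sigma(s))^{\gamma-1},\quad\text{with equality if }\sigma(s)<\tfrac12. \tag{2.4}$$

(c) *$p'(s)=\gamma(s+\sigma(s))^{\gamma-2}$ at every $s\in(0,\frac12)$ where $p'$ exists. In particular, $u$ is convex.*

(d) *$\sigma$ is nondecreasing.*

*Proof* Denote the minimum in Eq. 2.3 by $Nu(s)$. The operator $N$ maps $C[\varepsilon,\frac12]$ into itself, and

$$|Nu(s)-N\tilde u(s)|\le\varepsilon^{-1}\max_{[s,1/2]}|u-\tilde u|.$$

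The $n$th iterate of $u\mapsto-\int_s^{1/2}Nu$ therefore has Lipschitz constant at most $(2\varepsilon)^{-n}/n!$. The contraction principle gives existence and uniqueness.

(a) Substituting $v=s+\theta(\frac12-s)$ exhibits $p$ as a minimum over $\theta\in[0,1]$ of functions that are uniformly Lipschitz on $[\varepsilon,\frac12]$. The choice $v=s$ gives $p(s)\le(2s)^{\gamma-1}$. Since $2^{\gamma-1}<\gamma$, integration gives $u(v)-u(s)\le v^\gamma$ for $0<s\le v$. Every numerator in Eq. 2.3 is therefore positive, and (a) follows.

(b) Put

$$E(s,v):=R(s,-v)=u(v)-u(s)+(s+v)p(s)-(s+v)^\gamma.$$

Equation 2.3 says that $E(s,v)\le0$ for $0<s\le v\le\frac12$, with equality exactly at the minimizers. We have

$$\partial_vE=p(v)+p(s)-\gamma(s+v)^{\gamma-1},\qquad\partial_sE=(s+v)\big(p'(s)-\gamma(s+v)^{\gamma-2}\big), \tag{2.5}$$

the latter wherever $p'$ exists. If $s<\frac12$ and $E(s,s)=0$, then $p(s)=(2s)^{\gamma-1}$. This gives $\partial_vE(s,s)=(2-\gamma)(2s)^{\gamma-1}>0$, which is impossible. So every minimizer exceeds $s$, and Eq. 2.4 is the first order condition in $v$.

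(c) Since $s<\sigma(s)$, the function $E(\cdot,\sigma(s))$ has a local maximum at $s$. Now use Eq. 2.5.

(d) It suffices to compare points with $(\gamma-1)s_2<s_1<s_2$, since any two points of $(0,\frac12]$ are joined by a finite chain of such pairs. Put $v_i=\sigma(s_i)$ and suppose that $v_1>v_2$. Then $s_1<s_2\le v_2<v_1$, and so

$$E(s_1,v_2)+E(s_2,v_1)\le0=E(s_1,v_1)+E(s_2,v_2).$$

This inequality reads

$$(v_1-v_2)(p(s_2)-p(s_1))\le\gamma(\gamma-1)\int_{s_1}^{s_2}\!\!\int_{v_2}^{v_1}(s+v)^{\gamma-2}\,dv\,ds.$$

Hence $p(s_2)-p(s_1)\le(\gamma-1)J$, where $J=\gamma\int_{s_1}^{s_2}(s+v_2)^{\gamma-2}ds$. On the other hand, Eq. 2.5 and $p'\ge0$ give

$$0\le E(s_2,v_2)-E(s_1,v_2)\le(s_2+v_2)(p(s_2)-p(s_1))-(s_1+v_2)J.$$

It follows that $\gamma-1\ge(s_1+v_2)/(s_2+v_2)>s_1/s_2$, a contradiction. □

For $\lambda\in[0,1]$, put

$$\varphi(\lambda):=\mu\int_\mu^1w^{\gamma-2}\,dw,\qquad\mu=\max\{\lambda,1-\lambda\}.$$

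Thus $\varphi=-\mu\log\mu$ for $\gamma=1$, and $\varphi=(\mu-\mu^\gamma)/(\gamma-1)$ otherwise.

**Theorem 2.1** *The function $T$ is continuous and concave, and is given as follows.*

(i) *If $0<\gamma\le1$ or $\gamma=2$, then $T=\varphi$.*

(ii) *If $1<\gamma<2$, then $T(\lambda)=-u(|\lambda-\frac12|)$, where $u$ solves Eq. 2.3. Moreover, $T\le\varphi$.*

(iii) *If $\gamma>2$, then $T=0$.*

*Proof* Let $\gamma\le2$ and put $u_0(s)=-\varphi(\frac12+s)$ for $s\in[0,\frac12]$. With $\mu=\frac12+s$,

$$\mu u_0'(s)=u_0(s)+\mu^\gamma,\quad u_0''(s)=\gamma\mu^{\gamma-2},\quad u_0'(0)=2^{1-\gamma}-\int_{1/2}^1w^{\gamma-2}dw\ge0. \tag{2.6}$$

The last inequality is strict for $\gamma<2$. Let $R_0$ be the function in Eq. 2.2 associated with $u_0$. The first identity says that $R_0(s,-\frac12)=0$, so $T\le\varphi$ by Lemma 2.1(b).

(i) By Lemma 2.1(a), we need $R_0\le0$. For $\gamma=2$ we have $u_0(s)=s^2-\frac14$ and $R_0=0$.

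Let $\gamma\le1$. As $z$ moves away from $s$ on either side, the quotient $(u_0(z)-u_0(s)-u_0'(s)(z-s))/|z-s|$ does not decrease, by convexity, and $|z-s|^{\gamma-1}$ does not increase. So only $z=\pm\frac12$ need be checked. We know that $R_0(s,-\frac12)=0$, and

$$R_0(s,\tfrac12)=\gamma\int_s^{1/2}(\tfrac12-w)\left[(\tfrac12+w)^{\gamma-2}-(\tfrac12-w)^{\gamma-2}\right]dw\le0.$$

(ii) By Lemma 2.2, the solution $u$ satisfies the hypotheses of Lemma 2.1(b). It remains to show that $R(s,z)\le0$. For $s=0$ this is Lemma 2.2(a), and for $z\le-s<0$ it is Eq. 2.3. For fixed $z$, the function $R(\cdot,z)$ is continuous on $[0,\frac12]$ and locally Lipschitz on $(0,\frac12]$. By Lemma 2.2(c), almost everywhere

$$\partial_sR(s,z)=\gamma(s-z)\left[(s+\sigma(s))^{\gamma-2}-|s-z|^{\gamma-2}\right].$$

For $s>|z|$ we have $0<s-z<s+\sigma(s)$, so this derivative is negative. Hence $R(s,z)\le R(|z|,z)\le0$.

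For $0<s<z$ the derivative has the sign of $2s+\sigma(s)-z$, which increases with $s$ by Lemma 2.2(d). The maximum of $R(\cdot,z)$ on $[0,z]$ is therefore attained at an endpoint. Since $R(0,z)\le0$ and $R(z,z)=0$, this proves (ii).

(iii) The midpoint inequality shows that the sequence $T(k/n)-\frac12k(n-k)(2/n)^\gamma$, $0\le k\le n$, is convex. It vanishes at both ends, so $T(k/n)\le2^{\gamma-3}n^{2-\gamma}$. Paraconvexity between adjacent nodes gives $T\le2^{\gamma-3}n^{2-\gamma}+n^{-\gamma}$ on $[0,1]$. Let $n\to\infty$.

Continuity and concavity follow from these descriptions. □

The next theorem shows that case (ii) is of a different nature from the others.

**Theorem 2.2** *Let $1<\gamma<2$. Then:*

(i) *$T=\varphi$ on $[0,\frac14]\cup[\frac34,1]$, and $T<\varphi$ in a neighborhood of $\frac12$.*

(ii) *There exists $c>0$ such that $c|s|^\gamma\le T(\frac12)-T(\frac12+s)\le|s|^\gamma$ for $|s|\le\frac12$.*

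(iii) *The points at which $T$ is not real analytic accumulate at $\frac12$ from both sides.*

*Proof* (i) By uniqueness, the first assertion follows once we show that $u_0$ solves Eq. 2.3 on $[\frac14,\frac12]$. Since $R_0(s,-\frac12)=0$, we need $R_0(s,-v)\le0$ for $\frac14\le s\le v<\frac12$. By Eq. 2.6, $u_0'(w)=1-\gamma\int_{1/2+w}^1\xi^{\gamma-2}d\xi$. Hence

$$R_0(s,-v)=\int_v^{1/2}\left[\gamma(s+w)^{\gamma-1}-u_0'(s)-u_0'(w)\right]dw=(\tfrac12-v)(\gamma S(\gamma)-2),$$

where $S(\gamma)$ is the mean over $w\in[v,\frac12]$ of

$$(s+w)^{\gamma-1}+\int_{1/2+s}^1\xi^{\gamma-2}d\xi+\int_{1/2+w}^1\xi^{\gamma-2}d\xi.$$

The function $S$ is convex in $\gamma$, and $S(2)=1$. The function $-\log(\frac12+w)$ is convex, vanishes at $w=\frac12$, and is at most $\log\frac43$ on $[\frac14,\frac12]$. So $S(1)\le1+\frac32\log\frac43<\frac32$. Therefore $S(\gamma)\le2-\gamma/2\le2/\gamma$, as required.

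Next, $T\le\varphi$ and $T'(\frac12)=0$, while the right derivative of $\varphi$ at $\frac12$ is negative by Eq. 2.6. Hence $T(\frac12)<\varphi(\frac12)$, and the second assertion follows by continuity.

(ii) The upper bound is in Lemma 2.2(a). That lemma and Eq. 2.4 also give

$$\gamma\sigma(s)^{\gamma-1}\le2^{\gamma-1}\left(s^{\gamma-1}+\sigma(s)^{\gamma-1}\right),\quad0<s<\tfrac12.$$

Consequently,

$$\sigma(s)\le Ms,\qquad M=(\gamma2^{1-\gamma}-1)^{-1/(\gamma-1)}. \tag{2.7}$$

Thus $p'(s)\ge\gamma(1+M)^{\gamma-2}s^{\gamma-2}$ almost everywhere. Integrating twice gives the lower bound.

(iii) Suppose that $u$ is analytic on some interval $(0,a)$, and take $a\le\frac12$ maximal. By Lemma 2.2(c),

$$\sigma(s)=(p'(s)/\gamma)^{1/(\gamma-2)}-s$$

is analytic on $(0,a)$, and $\sigma(0+)=0$ by Eq. 2.7. If $a>\frac14$, then (i) and Eq. 2.6 give $\sigma=\frac12$ on $(\frac14,a)$, and hence on $(0,a)$. This is impossible, so $a\le\frac14$.

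The limit $\sigma(a-)$ exists by monotonicity. By continuity it is a minimizer in Eq. 2.3 at $s=a$, so $\sigma(a-)>a$ by Lemma 2.2(b). Hence $\sigma(s_0)=a$ for some $s_0\in(0,a)$. For $s$ near $s_0$, Eq. 2.4 gives

$$p(\sigma(s))=\gamma(s+\sigma(s))^{\gamma-1}-p(s). \tag{2.8}$$

Suppose that $\sigma'(s_0)=0$. Since $p$ is Lipschitz near $a$, the left-hand side has derivative $0$ at $s_0$. By Lemma 2.2(c), the right-hand side has derivative $\gamma(\gamma-2)(s_0+a)^{\gamma-2}\ne0$. This contradiction shows that $\sigma'(s_0)\ne0$.

Thus $\sigma$ has an analytic local inverse defined near $a$. Composing Eq. 2.8 with it shows that $p$ is analytic in a neighborhood of $a$, contrary to maximality. So $u$ is analytic on no interval $(0,a)$, and the symmetry of $T$ completes the proof. □

**Remark 2.1** A function of one variable that is definable in the real exponential field with restricted analytic functions is analytic outside a finite set [2]. Hence $T$ is not definable in this structure when $1<\gamma<2$. In particular, it has no finite formula built from arithmetic operations, real powers, exponentials, logarithms, maxima and minima.

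## 3 A Sharp Robinson-Ursescu Type Theorem

From now on we write $G=F^{-1}$ and $K=G(b)$, and we use the following assumption.

**Assumption 1** $b\in F(X)$, and $G$ is $(\gamma,r)$-paraconvex.

Taking $y_1=y_2$ in Eq. 1.1 shows that the values of $G$ are convex. We first show that Eq. 1.1 improves itself.

**Theorem 3.1** *Let $G$ be $(\gamma,r)$-paraconvex, $x_0\in G(y_0)$ and $x_1\in G(y_1)$. Put $x_\lambda=(1-\lambda)x_0+\lambda x_1$ and $y_\lambda=(1-\lambda)y_0+\lambda y_1$. Then*

$$\mathrm d(x_\lambda,G(y_\lambda))\le rT(\lambda)\|y_0-y_1\|^\gamma,\quad\forall\,\lambda\in[0,1].$$

*The factor $T(\lambda)$ cannot be decreased for any $\lambda$.*

*Proof* By convexity of the values, we may assume that $y_0\ne y_1$. The function $f(\lambda)=\mathrm d(x_\lambda,G(y_\lambda))$ is finite and vanishes at $0$ and $1$. Let $\lambda=\theta\lambda_1+(1-\theta)\lambda_2$ with $\theta\in(0,1)$, and let $w_i\in G(y_{\lambda_i})$. Applying Eq. 1.1 to $w_1$ and $w_2$ gives

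$$f(\lambda)\le\theta\|x_{\lambda_1}-w_1\|+(1-\theta)\|x_{\lambda_2}-w_2\|+r\min\{\theta,1-\theta\}|\lambda_1-\lambda_2|^\gamma\|y_0-y_1\|^\gamma.$$

Taking infima over $w_1,w_2$, we see that $f/(r\|y_0-y_1\|^\gamma)$ is $(\gamma,1)$-paraconvex, and so is at most $T$.

Equality holds for $G(y)=[rT(y),\infty)$ with domain $[0,1]$, when $y_0=0$, $y_1=1$ and $x_0=x_1=0$. □

For $\eta>0$ and $t\ge0$, define

$$\Psi(\eta,t):=\frac{(\eta+t)^{\gamma+1}}\eta\,T\!\left(\frac t{\eta+t}\right)=(\eta+t)^\gamma\,\frac{T(\nu)}\nu,\qquad\nu=\frac\eta{\eta+t}. \tag{3.1}$$

This function is continuous. It is nondecreasing in $t$, because $T$ is concave and $T(0)=0$. Replacing $T$ by $\varphi$ turns it into $\Psi^0$, so Theorems 2.1 and 2.2 give the four descriptions of $\Psi$ listed in the introduction.

The following computation will be used repeatedly. Let $y\in F(x)$ and $t=\|y-b\|>0$. For $s>0$, put

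$$\bar y_s=b-\frac st(y-b)\in\mathrm{aff}(F(X)),\qquad\lambda=\frac t{s+t}.$$

Then $b=(1-\lambda)y+\lambda\bar y_s$ and $\|y-\bar y_s\|=s+t$. By Theorem 3.1,

$$\mathrm d((1-\lambda)x+\lambda w,K)\le(1-\lambda)r\Psi(s,t),\quad\forall\,w\in G(\bar y_s), \tag{3.2}$$

and therefore

$$\mathrm d(x,K)\le\lambda\,\mathrm d(x,G(\bar y_s))+(1-\lambda)r\Psi(s,t). \tag{3.3}$$

**Theorem 3.2** *Let Assumption 1 hold, let $\eta,\delta>0$ and $x_0\in X$, and suppose that $B(b,\eta)\cap\mathrm{aff}(F(X))\subseteq F(x_0+\delta B_X)$. Then for $x\in\mathrm{Dom}(F)$ and $t=\mathrm d(b,F(x))$,*

$$\mathrm d(x,K)\le\frac t{\eta+t}\,(\delta+\|x-x_0\|)+r(\eta+t)^\gamma\,T\!\left(\frac t{\eta+t}\right). \tag{3.4}$$

*Proof* We may assume that $x\notin K$. For $y\in F(x)$, the hypothesis gives $\mathrm d(x,G(\bar y_\eta))\le\delta+\|x-x_0\|$. Insert this in Eq. 3.3 and let $\|y-b\|\to\mathrm d(b,F(x))$. □

**Remark 3.1** Huang's estimate [6], as quoted in [8, Eq. 2.3], is Eq. 3.4 with $\lambda$ in place of $T(\lambda)$. Theorem 4.2 below shows that Eq. 3.4 is attained for every $t>0$ when $\delta\ge r\eta^\gamma$.

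## 4 Optimal Global Error Bounds

The next assumption is property (R) of [8, 12, 18].

**Assumption 2** $K$ is closed, and $K=A+K^\infty$ with $A\subseteq K$.

Since $\mathrm{int}K+K^\infty\subseteq\mathrm{int}K$, it implies that

$$\partial K\subseteq(A\cap\partial K)+K^\infty. \tag{4.1}$$

The following lemma isolates the argument of [8, Lemma 4.1].

**Lemma 4.1** *Let Assumption 1 hold, and let $a\in K$, $c\in K^\infty$, $y\in Y$ and $\theta\in(0,1)$. Then*

$$\mathrm d\big(a+c,\,G(b+\theta(y-b))\big)\le\theta\,\mathrm d(a,G(y))+r(1-\theta)\|y-b\|^\gamma.$$

*Proof* Apply Eq. 1.1 to $w\in G(y)$ and $a+c/(1-\theta)\in G(b)$, with weights $\theta$ and $1-\theta$. Their combination is $a+c+\theta(w-a)$. Take the infimum over $w$. □

Given $\eta,\delta>0$, put

$$\Phi(t):=\frac\delta\eta\,t+r\Psi(\eta,t).$$

**Theorem 4.1** *Let Assumption 1 hold. Suppose either that Assumption 2 and Eq. 1.2 hold, or that*

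$$\mathrm e(K,G(y))\le\delta,\quad\forall\,y\in B(b,\eta). \tag{4.2}$$

*Then*

$$\mathrm d(x,K)\le\Phi\big(\mathrm d(b,F(x))\big),\quad\forall\,x\in\mathrm{Dom}(F). \tag{4.3}$$

*Proof* Let $x\notin K$, $y\in F(x)$ and $t=\|y-b\|$. By continuity of $\Phi$, it suffices to prove that $\mathrm d(x,K)\le\Phi(t)$. By Eq. 3.3, for $s,\rho>0$,

$$\mathrm d(x,G(\bar y_s))\le\mathrm d(x,K)+\rho\quad\Longrightarrow\quad\mathrm d(x,K)\le\frac\rho s\,t+r\Psi(s,t). \tag{4.4}$$

Under Eq. 4.2, we take $s=\eta$ and $\rho=\delta$.

In the other case, let $\theta\in(0,1)$ and $\rho=\theta\delta+r(1-\theta)\eta^\gamma$. Equations 1.2 and 4.1 and Lemma 4.1 give $\mathrm d(z,G(\bar y_{\theta\eta}))\le\rho$ for all $z\in\partial K$. Since $\mathrm d(x,\partial K)=\mathrm d(x,K)$, Eq. 4.4 applies with $s=\theta\eta$. Let $\theta\to1$. □

We now prove the matching lower bound.

**Theorem 4.2** *Let $X$ and $Y$ be nonzero normed spaces, and let $\gamma,r,\eta,\delta,t>0$. If $\gamma\le2$, suppose that*

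$$\delta\ge r\eta^2(\eta+t)^{\gamma-2}. \tag{4.5}$$

*Then there exists a multifunction $F$ with closed graph that satisfies Assumptions 1 and 2 and Eqs. 1.2 and 4.2, with $b=0$ and $A=\{0\}$, and there exists $x\in X$ such that*

$$\mathrm d(b,F(x))=t,\qquad\mathrm d(x,K)=\Phi(t).$$

*The same $F$ and $x$ give equality in Eq. 3.4 with $x_0=0$.*

For $\gamma\le2$, Eq. 4.5 holds for all $t$ when $\delta\ge r\eta^\gamma$. For $\gamma<2$ and arbitrary $\delta>0$, it holds for all sufficiently large $t$.

*Proof* Put $L=\eta+t$ and

$$h(\xi)=-\delta+(\delta+\Phi(t))\frac{\xi+\eta}L-rL^\gamma\,T\!\left(\frac{\xi+\eta}L\right),\quad-\eta\le\xi\le t.$$

Then $h$ is continuous and convex, and $-h$ is $(\gamma,r)$-paraconvex. By Eq. 3.1,

$$h(-\eta)=-\delta,\qquad h(0)=0,\qquad h(t)=\Phi(t).$$

If $\gamma>2$, then $h$ is affine and increasing. If $\gamma\le2$, then Eqs. 2.1 and 4.5 give

$$\delta+\Phi(t)=\frac{\delta L}\eta+r\Psi(\eta,t)\ge r\eta L^{\gamma-1}+rtL^{\gamma-1}=rL^\gamma.$$

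Since $T(\lambda)\le\lambda$, it follows that $h\ge h(-\eta)$. In both cases, convexity shows that $h$ is nondecreasing, and strictly increasing on $[0,t]$.

Extend $h$ to $[-\eta,\infty)$ by $h_t=h\circ\pi$, where $\pi(\xi)=\min\{\xi,t\}$. Since $\pi$ is concave and 1-Lipschitz,

$$\begin{aligned}h_t(\lambda\xi_1+(1-\lambda)\xi_2)&\ge h(\lambda\pi(\xi_1)+(1-\lambda)\pi(\xi_2))\\&\ge\lambda h_t(\xi_1)+(1-\lambda)h_t(\xi_2)-r\min\{\lambda,1-\lambda\}|\xi_1-\xi_2|^\gamma.\end{aligned} \tag{4.6}$$

Choose $e\in X$, $x^*\in X^*$ and $y^*\in Y^*$ of norm one with $x^*(e)=1$. Define

$$F(x)=\{y\in Y:\ y^*(y)\ge-\eta,\ \ x^*(x)\le h_t(y^*(y))\}.$$

The graph is closed. Equation 1.1 follows from Eq. 4.6 by subtracting $r\min\{\lambda,1-\lambda\}\|y_1-y_2\|^\gamma e$ from the convex combination.

The set $K=\{x:x^*(x)\le0\}$ is a closed convex cone, so Assumption 2 holds with $A=\{0\}$. For $z\in K$ and $\|y\|\le\eta$ we have $z-\delta e\in G(y)$, which gives Eqs. 1.2 and 4.2.

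For $x=\Phi(t)e$ we have $F(x)=\{y:y^*(y)\ge t\}$. Thus $\mathrm d(0,F(x))=t$ and $\mathrm d(x,K)=\Phi(t)$. Finally, the right-hand side of Eq. 3.4 equals

$$\frac tL(\delta+\Phi(t))+\frac\eta L\,r\Psi(\eta,t)=\Phi(t).\qquad□$$

**Remark 4.1** For $0<\gamma<2$ and $t>0$, Eq. 2.1 and Theorem 2.1 give

$$t(\eta+t)^{\gamma-1}\le\Psi(\eta,t)\le\Psi^0(\eta,t)<t(\eta+t)\max\{\eta,t\}^{\gamma-2}\le\eta^{\gamma-1}t+t^\gamma.$$

So Eq. 4.3 is strictly stronger than Eq. 1.3 at every positive residual, unless $\gamma=2$. For $1\le\gamma\le2$, the nonconvex term of Eq. 1.3 exceeds the optimal one by a factor of at most $2^{2-\gamma}$. For $\gamma<1$ the factor is unbounded, both as $t\to0$ and as $t\to\infty$.

Under the excess condition (4.2), which goes back to [17], Eq. 4.3 replaces the bound of order $t^{\gamma+1}$ in [8, Theorem 3.5]. We do not determine the exact worst case when $\gamma\le2$ and Eq. 4.5 fails.

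**Corollary 4.1** *Let $0<\gamma\le1$ and $c_\gamma=2\int_1^2w^{\gamma-2}dw$. Then $\Psi(\eta,t)\le c_\gamma\eta^{\gamma-1}t$, with equality at $t=\eta$. Hence, under the hypotheses of Theorem 4.1,*

$$\mathrm d(x,K)\le\left(\frac\delta\eta+c_\gamma r\eta^{\gamma-1}\right)\mathrm d(b,F(x)),\quad\forall\,x\in\mathrm{Dom}(F).$$

*The constant is best possible if $\delta\ge2^{\gamma-2}r\eta^\gamma$.*

*Proof* By homogeneity of $\Psi$, take $\eta=1$. On $[0,1]$, the function $\Psi(1,t)=(1+t)\int_1^{1+t}w^{\gamma-2}dw$ is convex and vanishes at $0$, so $\Psi(1,t)/t$ is nondecreasing. For $t\ge1$,

$$\frac{\Psi(1,t)}t=\int_0^1\frac{1+t}{w+t}\,(w+t)^{\gamma-1}dw$$

is nonincreasing. The maximum is therefore $\Psi(1,1)=c_\gamma$. Sharpness follows from Theorem 4.2 with $t=\eta$. □

For $\gamma=1$ we have $c_1=\log4$, and the radius may depend on the point, as in [8, Theorem 3.3].

**Theorem 4.3** *Let $X$ be a Banach space, let $\tau>0$, and let Assumptions 1 and 2 hold with $\gamma=1$. Suppose that every $a\in A\cap\partial K$ admits $\eta_a>0$ with $B(b,\eta_a)\cap\mathrm{aff}(F(X))\subseteq F(a+\tau\eta_aB_X)$. Then*

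$$\mathrm d(x,K)\le(\tau+r\log4)\,\mathrm d(b,F(x)),\quad\forall\,x\in\mathrm{Dom}(F).$$

*The constant is best possible if $\tau\ge r/2$.*

*Proof* Let $x\notin K$, $y\in F(x)$, $t=\|y-b\|$ and $\varepsilon\in(0,1)$. Ekeland's principle [3], applied to $\|x-\cdot\|$ on the complete set $K$, gives $z\in K$ such that

$$D:=\|x-z\|\le\|x-z'\|+\varepsilon\|z'-z\|,\quad\forall\,z'\in K. \tag{4.7}$$

No other point of the segment $[z,x]$ satisfies this inequality, so $z\in\partial K$. By Eq. 4.1, $z=a+c$ with $a\in A\cap\partial K$ and $c\in K^\infty$. Lemma 4.1, with $\theta$ close to $1$ and $s=\theta\eta_a$, gives $w\in G(\bar y_s)$ with $\|w-z\|\le(\tau+\varepsilon)s$.

Put $\lambda=t/(s+t)$ and $q=(1-\lambda)x+\lambda w$. By Eq. 3.2 and Corollary 4.1, $\mathrm d(q,K)\le(1-\lambda)rt\log4$. Equation 4.7 now yields

$$\begin{aligned}D&\le\|x-q\|+\varepsilon\|q-z\|+(1+\varepsilon)\,\mathrm d(q,K)\\&\le\lambda D+\varepsilon(1-\lambda)D+(1+\varepsilon)\big(\lambda(\tau+\varepsilon)s+(1-\lambda)rt\log4\big).\end{aligned}$$

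Since $\lambda s=(1-\lambda)t$ and $\mathrm d(x,K)\le D$, we obtain

$$(1-\varepsilon)\,\mathrm d(x,K)\le(1+\varepsilon)(\tau+\varepsilon+r\log4)\,t.$$

Let $\varepsilon\to0$ and take the infimum over $y$. Sharpness follows from Theorem 4.2 with $\delta=\tau\eta$ and $t=\eta$. □

## 5 Perturbation Analysis of the Optimal Bounds

In this section, $b$ is replaced by a nearby point $b'$.

**Theorem 5.1** *Let Assumptions 1 and 2 hold with $K\ne X$, and suppose that*

$$B(b,\eta)\subseteq F(a+\delta B_X),\quad\forall\,a\in A\cap\partial K. \tag{5.1}$$

*Let $\beta=\|b'-b\|<\eta$. Then for $x\in\mathrm{Dom}(F)$ and $t=\mathrm d(b',F(x))$,*

$$\mathrm d(x,F^{-1}(b'))\le\frac{\delta+\Phi(\beta)}{\eta-\beta}\,t+r\Psi(\eta-\beta,t). \tag{5.2}$$

*Proof* We first show that $\mathrm d(z,G(y))\le\delta$ whenever $z\in K$ and $\|y-b\|<\eta$. For $z\in(A\cap\partial K)+K^\infty$, apply Lemma 4.1 with $b+(y-b)/\theta$ in place of $y$, and let $\theta\to1$. By Eq. 4.1, this covers $\partial K+K^\infty$.

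If $z\in\mathrm{int}K$, take a line through $z$ and a point outside $K$. It meets $K$ in a ray or a segment, with endpoints in $\partial K$. For a ray we have $z\in\partial K+K^\infty$, since $K$ is closed and convex. For a segment we use the convexity of $\mathrm d(\cdot,G(y))$.

By Theorem 4.1 and the monotonicity of $\Phi$, the nonempty set $G(b')$ satisfies $\mathrm e(G(b'),K)\le\Phi(\beta)$. Hence, for $0<s<\eta-\beta$,

$$\mathrm e(G(b'),G(y))\le\delta+\Phi(\beta),\quad\forall\,y\in B(b',s).$$

This is Eq. 4.2 at $b'$, with radii $s$ and $\delta+\Phi(\beta)$. Apply Theorem 4.1 and let $s\to\eta-\beta$. □

The condition $K\ne X$ excludes $F\equiv\{b\}$, for which Eq. 5.1 is vacuous and $F^{-1}(b')$ is empty for $b'\ne b$.

For $\gamma\le2$, Eq. 2.1 shows that the right-hand side of Eq. 5.2 is $(\kappa(\beta)+o(1))t$ as $t\to0$, where

$$\kappa(\beta):=\frac{\delta+\Phi(\beta)+r(\eta-\beta)^\gamma}{\eta-\beta}.$$

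The following proposition shows that this coefficient cannot be lowered when $\delta\ge r\eta^\gamma$.

**Proposition 5.1** *Let $0<\gamma\le2$, $\delta\ge r\eta^\gamma$ and $0<\beta<\eta$. For each $t\in(0,\beta)$ there exist $F_t:\mathbb R\to2^{\mathbb R}$ with closed graph, satisfying the hypotheses of Theorem 5.1 with $b=0$, and $x_t\in\mathbb R$ with $\mathrm d(\beta,F_t(x_t))=t$, such that*

$$\lim_{t\to0}\frac{\mathrm d(x_t,F_t^{-1}(\beta))}t=\kappa(\beta).$$

*Proof* Put $\alpha=\beta-t$, $H=\Phi(\alpha)$ and $L=\eta-\alpha$. Let $h_\alpha$ be the function constructed in Theorem 4.2 for the residual $\alpha$, and put

$$k(\xi)=H-(\delta+H)\nu-rL^\gamma T(\nu),\qquad\nu=\frac{\max\{\xi-\alpha,0\}}L,\quad|\xi|\le\eta.$$

Since $\delta+H\ge rL^\gamma$ and $T(\nu)\le1-\nu$, we have $k\ge k(\eta)=-\delta$. The function $k$ is constant on $[-\eta,\alpha]$ and convex on $[\alpha,\eta]$, so it is nonincreasing. The mirror image of Eq. 4.6 shows that $-k$ is $(\gamma,r)$-paraconvex.

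Let $g=\min\{h_\alpha,k\}$ on $[-\eta,\eta]$. Then $-g$ is $(\gamma,r)$-paraconvex, $g\ge-\delta$ and $g(0)=0$. Moreover, $g$ attains its maximum $H$ only at $\alpha$. Therefore

$$F_t(x)=\{y\in[-\eta,\eta]:x\le g(y)\}$$

satisfies the hypotheses with $A=\{0\}$. For $x_t=H$ we have $F_t(x_t)=\{\alpha\}$, and

$$\mathrm d(x_t,F_t^{-1}(\beta))=H-k(\beta)=(\delta+H)\frac tL+rL^\gamma\,T\!\left(\frac tL\right).$$

Divide by $t$, let $t\to0$, and use Eq. 2.1. □

**Remark 5.1** As $\beta\to\eta$, the product $(\eta-\beta)\kappa(\beta)$ tends to $2\delta+2^{\gamma+1}T(\frac12)\,r\eta^\gamma$. The corresponding limit for the linear coefficient in [8, Theorem 4.1] is $2\delta+2r\eta^\gamma$. The two agree for $\gamma=2$, and ours is strictly smaller for $\gamma<2$ by Remark 4.1.
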